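\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\BF}{\mathrm{BF}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\herdisc}{herdisc}
\begin{document}
\title{Stabilizing Congestion Games with Mixed Objectives:\\
Capacity Adjustments and Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When players care about both latency and bandwidth, a congestion game need
not have a pure Nash equilibrium, not even an approximate one. We ask by how
much the capacities of the resources must be adjusted, additively and in
units of one player, until an exact equilibrium exists. For continuous
non-decreasing cost functions, the worst case is governed by combinatorial
discrepancy. For strategies of size at most $d$ it lies between
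$\BF(\lfloor d/2\rfloor)/4$ and $2\BF(2d)<8d$, where $\BF(d)$ is the largest
discrepancy of a set system of degree at most $d$. For $m$ resources it is
$\Theta(\sqrt m)$. Both lower bounds hold for matroid games with linear costs
and a common preference value. In directed networks with $m$ edges, the worst
case is, up to logarithmic factors, $m^{1/4}$ if every player has only one of
the two objectives and $m^{1/2}$ if players combine them. With a single
source, the first bound drops to $2$ while the second does not change.
\end{abstract}

\section{Introduction}

The users of a network do not agree on what a good route is. Some want a
small total delay, as in the congestion games of Rosenthal~\cite{Ros}. Others
want a large bandwidth and therefore look only at their worst link, as in the
bottleneck games of Banner and Orda~\cite{BO}. Either population on its own
always has a pure Nash equilibrium (PNE). Feldotto, Leder and
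Skopalik~\cite{FLS} introduced \emph{congestion games with mixed objectives},
in which every player minimizes her own convex combination of the two costs.
They found that a PNE can fail to exist even for matroid strategy spaces, and
they proved that approximate equilibria exist in several subclasses.

No approximation factor works for the whole model. Let a player who minimizes
latency choose between $\{r_1,r_2\}$ and $\{r_3,r_4\}$, and let a player who
minimizes her bottleneck cost choose between $\{r_1,r_3\}$ and $\{r_2,r_4\}$.
They always share exactly one resource. Suppose that sharing $r_1$ or $r_4$
causes latency~$1$, sharing $r_2$ or $r_3$ causes bottleneck cost~$1$, and
all other costs are~$0$. Then in every state one player can lower her cost
from $1$ to~$0$.

An operator would nevertheless find this instance easy to repair, since room
for one more user on each resource makes it stable. This suggests another
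measure of the distance between a game and stability: the amount by which the
capacities have to be changed until an \emph{exact} PNE exists. It is not
clear at first that this amount stays bounded as the number of players grows.
Nor is it clear whether the trouble comes from the coexistence of two kinds
of users or from users who combine both objectives. We answer both questions.

\medskip
{\bf \noindent Our Contribution.}
The \emph{stabilization radius} of a game is the least $k$ such that a PNE
exists after the cost functions of each resource are shifted along the load
axis by a real number of absolute value at most $k$. Cost functions are
continuous and non-decreasing, but otherwise arbitrary.
Table~\ref{tab:results} gives the worst case in several classes of games. No
upper bound depends on the number of players or on the steepness of the
costs.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
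\begin{tabular}{l|c|c}
 & pure preferences & arbitrary preferences\\ \hline
strategies of size $\le d$ & $\Theta(\BF(\Theta(d)))$ & $\Theta(\BF(\Theta(d)))$\\
matroids of rank $\le d$ & $0$ \cite{FLS} & $\Theta(\BF(\Theta(d)))$\\
$\le m$ resources & $\Theta(m^{1/2})$ & $\Theta(m^{1/2})$\\
directed networks, $\le m$ edges & $\widetilde\Theta(m^{1/4})$ & $\widetilde\Theta(m^{1/2})$\\
\quad with a single source & $\le 2$ & $\widetilde\Theta(m^{1/2})$
\end{tabular}
\caption{The worst-case stabilization radius. With pure preferences, each
player has only one objective. $\BF(d)$ is the largest discrepancy of a set
system of degree at most $d$, and $\widetilde\Theta$ hides powers of
$\log m$.}
\label{tab:results}
\end{table}

All lower bounds use linear cost functions. Those in the last column hold
even if all players have the same preference value, which may be any number
in $(0,1)$. By the first row, an adjustment of less than $8d$ always
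suffices, and a bound of $O(\sqrt d)$ for all games is \emph{equivalent} to
the bound $\BF(d)=O(\sqrt d)$ conjectured by Beck and Fiala~\cite{BF}. The
second and the last row show that matroids and single-source networks are at
or near stability as long as every player has one objective, but are
essentially as unstable as arbitrary games once players combine the two.

The upper bounds round a fractional equilibrium, a scheme that we borrow from
market design. There are three new ingredients. The first is a converse to
this scheme, which turns an obstruction to rounding into a game that no small
adjustment stabilizes (Lemma~\ref{lem:transfer}). It rests on the fact that a
player with a mixed objective can react to the load of a resource without
changing that load. The second rounds any multicommodity flow of unit demands
on shortest paths with additive error $\widetilde O(m^{1/4})$, even if
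shortest paths are not unique (Lemma~\ref{lem:flow}). The third is a network
of nearly linear size whose optimal paths for a mixed objective form a
Hadamard matrix (Theorem~\ref{thm:netmixed}).

\medskip
{\bf \noindent Related Work.}
Feldotto, Leder and Skopalik~\cite{FLS} prove that PNE exist in singleton
games, and in matroid games with pure preferences or with monotonically
dependent cost functions. Their proof builds on the results of
Milchtaich~\cite{Mil} and Ackermann et al.~\cite{ARV} for player-specific
costs. They obtain $d$-approximate equilibria for matroids or a common
preference value, and $\sqrt d$-approximate equilibria if the two cost
functions coincide. In~\cite{FLS2} they give tight factors for players who
aggregate a single cost by different $L_p$ norms. Takazawa~\cite{Tak} extends
existence results for matroids to weighted and set-functional costs, and
Kukushkin~\cite{Kuk} studies the necessity of additive aggregation. These
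papers keep the game fixed.

In market design, it is a well-known idea to restore an equilibrium by
relaxing the supply. It goes back to Starr~\cite{Sta} and underlies the
approximate competitive equilibria of Budish~\cite{Bud}. Closest to our
Theorem~\ref{thm:upper} are Nguyen et al.~\cite{NPV} and Nguyen and
Vohra~\cite{NV}, who round fractional solutions and change capacities by an
amount that depends only on the bundle size. Azrieli and Shmaya~\cite{AS}
round mixed equilibria of Lipschitz games. Their lower bound uses a
discrepancy property of sign matrices.

We use the discrepancy bounds of Beck and Fiala~\cite{BF},
Spencer~\cite{Spe} and Banaszczyk~\cite{Ban}, the halving argument of
Lov\'asz et al.~\cite{LSV}, and the factorization bounds of Matou\v{s}ek et
al.~\cite{MNT}. See Bansal and Jiang~\cite{BJ} for more recent work on the
Beck--Fiala problem. Bodwin et al.~\cite{BDG} show that systems of
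\emph{unique} shortest paths on a vertex set $V$ have worst-case hereditary
discrepancy $\widetilde\Theta(|V|^{1/4})$. Our lower bound of order $m^{1/4}$
adapts their example, which is based on a graph of Bodwin and
Hoppenworth~\cite{BH}. Their upper bound does not apply here, because a
fractional equilibrium creates ties between paths.

\medskip
{\bf \noindent Preliminaries.}
A \emph{congestion game with mixed objectives} $\Gamma$ has players
$1,\dots,n$ and a set $R$ of $m\ge2$ resources. Player $i$ has a family
$\Sigma_i$ of non-empty subsets of $R$, her strategies, and a preference
value $\alpha_i\in[0,1]$. Resource $r$ has a latency cost $\ell_r$ and a
bottleneck cost $e_r$. Both are continuous non-decreasing functions
$\mathbb R\to\mathbb R_{\ge0}$. Costs that are given only for the loads
$1,\dots,n$ can be interpolated linearly and continued as constants. We call
a cost function \emph{linear} if it has the form $a+bx_+$ with $a,b\ge0$,
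where $x_+=\max\{x,0\}$. For a strategy $P$ and a vector $y\in\mathbb R^R$
put
\[
 \bar c_i(P,y)=\alpha_i\sum_{r\in P}\ell_r(y_r)
 +(1-\alpha_i)\max_{r\in P}e_r(y_r).
\]
Let $\chi_P$ be the incidence vector of $P$. A state $S=(S_1,\dots,S_n)$ has
the load vector $n(S)=\sum_i\chi_{S_i}$, and player $i$ pays
$\bar c_i(S_i,n(S))$. The state is a \emph{PNE} if no player can lower her
cost by changing only her own strategy.

The players have \emph{pure preferences} if each of them is a \emph{latency
player} ($\alpha_i=1$) or a \emph{bandwidth player} ($\alpha_i=0$). They are
\emph{$\alpha$-uniform} if $\alpha_i=\alpha$ for all $i$. In a \emph{matroid
game}, each $\Sigma_i$ is the set of bases of a matroid. In a \emph{network
game}, $R$ is the edge set of a directed multigraph and $\Sigma_i$ consists
of all simple paths from a source $o_i$ to a sink $t_i$. The game has a
\emph{single source} if all $o_i$ coincide.

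For $\delta\in\mathbb R^R$, let $\Gamma^\delta$ be the game with the cost
functions $\ell_r(x+\delta_r)$ and $e_r(x+\delta_r)$. If the costs of $r$ are
functions of its spare capacity $u_r-x$, this replaces the capacity $u_r$ by
$u_r-\delta_r$. The \emph{stabilization radius} is
\[
 \sigma(\Gamma)=\inf\{\|\delta\|_\infty : \Gamma^\delta\text{ has a PNE}\}.
\]

The \emph{discrepancy} of a matrix $A$ is the minimum of
$\|A\varepsilon\|_\infty$ over all vectors $\varepsilon$ with entries $\pm1$.
The discrepancy of a finite set system is that of its incidence matrix, with
one row per set. Its \emph{degree} is the largest number of sets that contain
a common element. A system of at most $m$ sets and degree at most $d$ has
discrepancy at most $2d-1$~\cite{BF}, $O(\sqrt{d\log m})$~\cite{Ban}, and
$O(\sqrt m)$~\cite{Spe}, whatever the number of elements. There are systems
of $m$ sets with discrepancy $\Omega(\sqrt m)$~\cite{Spe}. In particular,
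$\Omega(\sqrt d)\le\BF(d)\le 2d-1$.

\section{Existence of Pure Nash Equilibria}

We first show that every game is close to a game with a PNE. No assumption on
the strategy spaces or on the preference values is needed.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a congestion game with mixed objectives that has $m$
resources and strategies of size at most $d$. Then
\begin{enumerate}
\item $\sigma(\Gamma)\le 2\BF(2d)<8d$,
\item $\sigma(\Gamma)=O(\sqrt{d\log m})$, and
\item $\sigma(\Gamma)=O(\sqrt m)$.
\end{enumerate}
\end{theorem}

We use two lemmas. The first is the usual existence argument for non-atomic
games~\cite{Sch}, together with the observation that a rounding error can be
moved into the capacities.

\begin{lemma}\label{lem:fix}\hfill
\begin{enumerate}
\item For each player $i$ and each $P\in\Sigma_i$, let $g_i(P,\cdot)$ be a
continuous function on $[0,n]^R$. Then there is a $y\in[0,n]^R$ with
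\[
 y\in\sum_i\conv\{\chi_P : P\text{ minimizes }g_i(\cdot,y)
 \text{ over }\Sigma_i\}.
\]
\item If $S$ is a state, $y\in\mathbb R^R$, and $S_i$ minimizes
$\bar c_i(\cdot,y)$ for every $i$, then
$\sigma(\Gamma)\le\|y-n(S)\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in the first statement is a non-empty convex subset of $[0,n]^R$. As
a correspondence in $y$ it has a closed graph, because the $\Sigma_i$ are
finite and the $g_i$ are continuous. Kakutani's theorem gives a fixed point.

For the second statement put $\delta=y-n(S)$. In the state $S$ of
$\Gamma^\delta$, player $i$ pays $\bar c_i(S_i,y)$. If she moves to $P$, the
original cost functions of each $r\in P$ are evaluated at $y_r$ or at
$y_r+1$. So she pays at least $\bar c_i(P,y)\ge\bar c_i(S_i,y)$.
\end{proof}

The second lemma is the halving argument of~\cite{LSV}, stated for players
with any number of options.

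\begin{lemma}\label{lem:halve}
Let $V_1,\dots,V_n\subset\mathbb R^m$ be finite sets. Suppose that a matrix
has discrepancy at most $D$ whenever each of its columns is the difference of
two vectors from a common set $V_i$. Then for every $y\in\sum_i\conv V_i$
there are $v_i\in V_i$ with $\|y-\sum_iv_i\|_\infty\le D$.
\end{lemma}

\begin{proof}
There are finitely many choices of $(v_i)_i$, so by continuity we may assume
that all convex coefficients are multiples of $2^{-j}$ for some $j$. Then $y$
is $2^{-j}$ times the sum of a list that has $2^j$ vectors from each $V_i$.
If $j\ge1$, pair up the vectors from each $V_i$ and sign the differences
$v-v'$ of all pairs so that their sum has norm at most $D$. Keep $v$ if the
sign is positive and $v'$ otherwise. With weight $2^{-(j-1)}$, the new list
represents a vector within $2^{-j}D$ of $y$. We repeat this until $j=0$. The
errors add up to at most $D$.
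\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $y$ from Lemma~\ref{lem:fix} with $g_i=\bar c_i$, and let $V_i$ consist
of the incidence vectors of the minimizers of $\bar c_i(\cdot,y)$. Consider a
matrix with columns $\chi_{P_j}-\chi_{Q_j}$, where $P_j$ and $Q_j$ are
strategies. The sets $\{j:r\in P_j\}$ and $\{j:r\in Q_j\}$ for $r\in R$ form
a system of $2m$ sets of degree at most $2d$. The discrepancy of the matrix
is at most twice that of this system, so it satisfies all three bounds.
Lemma~\ref{lem:halve} and the second part of Lemma~\ref{lem:fix} complete the
proof.
\end{proof}

We remark that capacities never have to be lowered. If $k$ is any of the
upper bounds in this paper, we can apply it to the game in which all
capacities have already been raised by $k$. This gives a PNE after an
increase of at most $2k$ on each resource.

Next we show that the use of discrepancy cannot be avoided. This does not
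follow from the mere existence of fractional equilibria that are hard to
round. Standard congestion games have those too, and yet they always have a
PNE.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. Consider games with linear cost functions.
\begin{enumerate}
\item For every $\alpha\in(0,1)$, the supremum of $\sigma$ over matroid games
with $\alpha$-uniform players and strategies of size at most $d$ is at least
$\BF(\lfloor d/2\rfloor)/4$.
\item The supremum of $\sigma$ over games with pure preferences and
strategies of size at most $d$ is at least $\BF(\lfloor d/2\rfloor)/8-1/2$.
\end{enumerate}
If the bound on the strategy size is replaced by a bound of $m$ on the number
of resources, both suprema are $\Omega(\sqrt m)$.
\end{theorem}

All our lower bounds come from one construction. A \emph{template} consists
of $n_0$ \emph{base players} with strategy spaces over a set $R_0$ of $m_0$
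resources, constants $\ell^0_r,e^0_r\ge0$ for $r\in R_0$, and a vector $y$.
Let $\Sigma_i^*$ be the set of strategies of base player $i$ that minimize
\[
 c^0(P)=\sum_{r\in P}\ell^0_r+\max_{r\in P}e^0_r .
\]
We require that $y\in\sum_i\conv\{\chi_P:P\in\Sigma_i^*\}$. The template has
\emph{excess} $h>0$ if every choice of strategies $S_i\in\Sigma_i^*$ puts a
load of at least $y_r+h$ on some resource $r$.

Fix such a template and a number $k\ge0$. Choose an integer $M$ with
\begin{equation}\label{eq:M}
 M\ge n_0+k\qquad\text{and}\qquad 2n_0m_0(n_0+k)/M<h .
\end{equation}
We define two games, both with a large parameter $H$ that is chosen last. In
both, every $r\in R_0$ is replaced by a \emph{sensor} $s_r$ and a \emph{price
resource} $p_r$, and a base strategy $P$ becomes $\{s_r,p_r:r\in P\}$. For
each $r$ we add $M$ \emph{observers}. Their role is to crowd onto $p_r$ when
too many base players use $s_r$.

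\medskip
\noindent\emph{The game $\Gamma_{\rm mix}$} is defined if $h>2k$. Every
player pays her total latency plus her bottleneck cost. Dividing all
latencies by $\alpha$ and all bottleneck costs by $1-\alpha$ turns this into
a game with $\alpha$-uniform players, for any $\alpha\in(0,1)$. The observers
of $r$ choose between $\{s_r,p_r\}$ and $\{s_r,b_r\}$, where $b_r$ is a new
resource. With $K=3/(h-2k)$, the costs are
\[
\begin{array}{c|l|l}
 & \text{latency cost} & \text{bottleneck cost}\\ \hline
 s_r & H\ell^0_r/2 & He^0_r+Kx_+\\
 p_r & H\ell^0_r/2+x_+/M & He^0_r+2KM\\
 b_r & H\ell^0_r/2+K(M-y_r-k) & 0
\end{array}
\]
They are non-negative because $y_r\le n_0$.

\medskip
\noindent\emph{The game $\Gamma_{\rm pure}$} is defined if $h>4k+2$ and all
$e^0_r$ are $0$. The base players are latency players. For each $r$ there are
three new resources $b_r,f_r,g_r$. The observers of $r$ are bandwidth players
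who choose between $\{s_r,g_r\}$ and $\{p_r,b_r\}$. In addition, there are
$M$ \emph{fillers} for each $r$. They are latency players who choose between
$\{s_r,g_r\}$ and $\{f_r\}$. The costs are
\begin{gather*}
 \ell_{p_r}(x)=H\ell^0_r+x_+/M,\qquad \ell_{g_r}(x)=x_+,\qquad
 \ell_{f_r}(x)=M,\\
 e_{s_r}(x)=x_+,\qquad e_{b_r}(x)=M+y_r+2k+1,
\end{gather*}
and all other costs are $0$.

\begin{lemma}\label{lem:transfer}
Let $\Gamma$ be $\Gamma_{\rm mix}$ or $\Gamma_{\rm pure}$, and let $H$ be
sufficiently large. Then $\Gamma^\delta$ has no PNE for any $\delta$ with
$\|\delta\|_\infty\le k$.
\end{lemma}

\begin{proof}
Suppose that there is a PNE. Let $x_r$ be the number of base players who use
$r$, and let $\pi_r\in[0,1]$ be the fraction of the observers of $r$ who use
$p_r$. We first show that
\begin{equation}\label{eq:obs}
 \pi_r>0\ \Longrightarrow\ x_r\ge y_r,
 \qquad\qquad
 x_r\ge y_r+h\ \Longrightarrow\ \pi_r=1 .
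\end{equation}
We call the variable part $(x+\delta_{p_r})_+/M$ of the latency of $p_r$ its
\emph{price}. By~\eqref{eq:M}, it lies in $[0,2]$ in every state.

In $\Gamma_{\rm mix}$, the load of $s_r$ is $M+x_r$ whatever the observers
do. After the shift it lies in $[0,2M]$, so the bottleneck cost of $s_r$ is
at most that of $p_r$. Apart from the common term $H(\ell^0_r+e^0_r)+2KM$, an
observer therefore pays the price if she uses $p_r$, and
\[
 K(x_r+\delta_{s_r}-y_r-k)
\]
if she uses $b_r$. This quantity is negative if $x_r<y_r$, and it is at least
$K(h-2k)=3$ if $x_r\ge y_r+h$. This proves~\eqref{eq:obs}.

In $\Gamma_{\rm pure}$, let $z$ be the load of $g_r$, so that the load of
$s_r$ is $x_r+z$. If some filler uses $g_r$, then $z-k\le M$, and otherwise
$z\le M$. If some filler uses $f_r$, then $z+1+k\ge M$, and otherwise
$z\ge M$. Hence
\[
 M-k-1\le z\le M+k .
\]
If some observer uses $p_r$, then $M+y_r+2k+1\le x_r+z+1+k$, which gives
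$x_r\ge y_r$. If some observer uses $g_r$, then $x_r+z-k\le M+y_r+2k+1$,
which gives $x_r\le y_r+4k+2<y_r+h$. Again~\eqref{eq:obs} follows.

In both games, a base player with strategy $P$ pays $Hc^0(P)$, plus the
prices along $P$, plus a constant ($2KM$ or $0$). The prices add up to at
most $2m_0$. For large $H$, every base player thus uses a strategy
$S_i\in\Sigma_i^*$. Both before and after a deviation of a base player, the
price of $p_r$ differs from $\pi_r$ by at most $(n_0+k)/M$. The equilibrium
condition therefore yields
\[
 \sum_{r\in S_i}\pi_r\le\sum_{r\in P}\pi_r+2m_0(n_0+k)/M
 \qquad\text{for all }P\in\Sigma_i^* .
\]
We average these inequalities with the coefficients that represent $y$ and
sum over $i$. By~\eqref{eq:M}, we get $\sum_r\pi_r(x_r-y_r)<h$. However,
by~\eqref{eq:obs} no term of this sum is negative, and since the template has
excess $h$, one term is at least $h$. This is a contradiction.
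\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take a system of $q$ sets with degree at most $d'\ge1$ and discrepancy $D>0$.
For $j=1,\dots,d'$, add the set of all elements that lie in fewer than $j$ of
the original sets. Now every element lies in exactly $d'$ sets, and the
discrepancy has not decreased.

The template has two resources $A^+$ and $A^-$ for each set $A$, and one base
player for each element $i$. Her strategies are $\{A^+:i\in A\}$ and
$\{A^-:i\in A\}$. We will give them the same cost $c^0$. Let
$y_{A^+}=y_{A^-}=|A|/2$, which is obtained if everyone mixes uniformly. A
choice of strategies is a signing $\varepsilon$ of the elements, and the load
of $A^\pm$ is $(|A|\pm\sum_{i\in A}\varepsilon_i)/2$. So the template has
excess $D/2$.

\begin{enumerate}
\item Put $(\ell^0,e^0)=(0,d')$ on $A^+$ and $(\ell^0,e^0)=(1,0)$ on $A^-$.
Both strategies cost $d'$. For $0\le k<D/4$, form $\Gamma_{\rm mix}$. The
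strategies of an observer are the bases of a partition matroid. We enlarge
the strategy space of base player $i$ to the bases of the partition matroid
with the blocks $\{s_{A^+},s_{A^-}\}$ and $\{p_{A^+},p_{A^-}\}$ for
$A\ni i$. Each new strategy contains resources of both signs and costs at
least $Hd'+H/2$. If $\|\delta\|_\infty\le k$, each of the two old strategies
costs at most $Hd'+2KM+2d'$ in every state. For large $H$, the new strategies
are strictly dominated, so the matroid game has no PNE either. Hence its
radius is at least $k$.

\item Put $\ell^0=e^0=0$. For $0\le k<D/8-1/2$, the game $\Gamma_{\rm pure}$
is defined and has radius at least $k$.
\end{enumerate}
Both games have strategies of size at most $2d'$ and at most $10(q+d')$
resources. For the bounds in terms of $d$, take $d'=\lfloor d/2\rfloor$ and
$D=\BF(d')$. For the bounds in terms of $m$, take $q=d'=\lfloor m/20\rfloor$
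and $D=\Omega(\sqrt m)$.
\end{proof}

\section{Network Games}

In a network, pieces of different routes can be combined into new routes. For
players with pure preferences, this lowers the radius from $m^{1/2}$ to about
$m^{1/4}$.

\begin{theorem}\label{thm:netupper}
Let $\Gamma$ be a network game with pure preferences and $m$ edges. Then
\begin{enumerate}
\item $\sigma(\Gamma)=O(m^{1/4}\log^{5/4}m)$, and
\item $\sigma(\Gamma)\le2$ if $\Gamma$ has a single source.
\end{enumerate}
\end{theorem}

We need some facts from~\cite{MNT}. For a real matrix $A$, let $\gamma_2(A)$
be the minimum, over all factorizations $A=BC$, of the largest Euclidean
length of a row of $B$ times the largest Euclidean length of a column of $C$.
This is a norm, and it does not increase if columns are permuted, repeated or
deleted. For matrices placed side by side,
$\gamma_2([A_1\cdots A_q])^2\le\sum_j\gamma_2(A_j)^2$. A $0/1$ matrix with
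$q\ge2$ columns in which the ones of each row are consecutive has
$\gamma_2=O(\log q)$. Finally, let $\herdisc A$ be the largest discrepancy of
a matrix formed by a subset of the columns of $A$. If $A$ has $m\ge2$ rows,
then
\begin{equation}\label{eq:gamma}
 \Omega\bigl(\gamma_2(A)/\log m\bigr)\le\herdisc A
 \le O\bigl(\gamma_2(A)\sqrt{\log m}\bigr).
\end{equation}

The incidence matrix of a family of tied shortest paths can have large
discrepancy. In the next lemma we therefore replace long paths by suitable
averages, round those, and return to paths only at the end. The use of a few
vertices that meet all long paths is a standard device~\cite{UY}.

\begin{lemma}\label{lem:flow}
Consider a directed multigraph with $m\ge2$ edges of positive length and any
number of pairs $(o_i,t_i)$. Let
\[
 y\in\sum_i\conv\{\chi_P:P\text{ is a shortest $o_i$--$t_i$ path}\}.
\]
Then there are shortest $o_i$--$t_i$ paths $P_i$ with
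$\|y-\sum_i\chi_{P_i}\|_\infty=O(m^{1/4}\log^{5/4}m)$. If all $o_i$ coincide,
the error is at most $1$.
\end{lemma}

\begin{proof}
Since the lengths are positive, the edges that lie on shortest paths out of a
fixed vertex form an acyclic graph, and every path from that vertex in this
graph is a shortest path. The same holds for paths into a fixed vertex. A
flow $\varphi$ in such a graph with integral supplies and demands is a convex
combination of integral flows between $\lfloor\varphi\rfloor$ and
$\lceil\varphi\rceil$, and each of these decomposes into paths. This proves
the statement for a common source. The general case takes three steps.

\smallskip
\emph{Hubs.} The coefficients that represent $y$ satisfy one equation per
pair and one per edge. In a basic solution, the pairs that use more than one
path use at most $2m$ paths in total. We route every other pair on its only
path and remove it. Thus $y=\sum_Px_P\chi_P$ with at most $2m$ paths $P$,
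each of which belongs to one pair and has $x_P>0$.

Call a path \emph{long} if it has more than $\lambda=\sqrt m\log^{3/2}m$
edges, and \emph{short} otherwise. There are at most $2m$ non-isolated
vertices. So in any family of long paths, some vertex lies on at least a
$\lambda/(2m)$ fraction of them. A greedy choice gives
$q=O((m/\lambda)\log m)$ vertices, the \emph{hubs}, that meet all long paths.
Assign each long path to one hub on it.

\smallskip
\emph{Choosing a short path or a hub for each pair.} Fix a hub $a$. Let
$\varphi$ be the flow into $a$ that is formed by the initial segments, up to
$a$, of the paths assigned to $a$, with weights $x_P$. Independently, let
every vertex with positive outflow select one outgoing edge, with probability
proportional to $\varphi$. The selected edges form a tree directed towards
$a$. Let $u_v$ be the expected incidence vector of the tree path from $v$ to
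$a$, with $u_a=0$. Write $o(P)$ for the source of $P$. The flow
$\sum_Px_Pu_{o(P)}$, summed over the paths assigned to $a$, has the same
supplies as $\varphi$ and splits in the same proportions at every vertex. By
induction along a topological order, it equals $\varphi$.

In each outcome of the random tree, the vertices whose path uses a given edge
form a subtree, and hence an interval in a depth-first order. So the matrix
with the columns $u_v$ is an average of matrices with $\gamma_2=O(\log m)$.
Since $\gamma_2$ is a norm, it satisfies the same bound.

The same construction with all edges reversed, applied to the final segments,
gives a unit flow $u'_v$ from $a$ to each relevant sink $v$. For a path $P$
that is assigned to $a$ and has the sink $t(P)$, put
$w_P=u_{o(P)}+u'_{t(P)}$. For a short path put $w_P=\chi_P$. Then
$y=\sum_Px_Pw_P$. In the matrix $A$ with the columns $w_P$, the columns of
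one hub form a block with $\gamma_2=O(\log m)$. The short paths form a block
with $\gamma_2\le\sqrt\lambda$, as one sees by taking $B$ to be the identity.
Therefore
\[
 \gamma_2(A)^2=O(\lambda+q\log^2m)=O(\sqrt m\log^{3/2}m).
\]
A matrix whose columns are differences of columns of $A$ has
$\gamma_2\le2\gamma_2(A)$. By~\eqref{eq:gamma} and Lemma~\ref{lem:halve}, we
can choose one vector $w_P$ for each pair such that the sum of the chosen
vectors is within $O(m^{1/4}\log^{5/4}m)$ of $y$.

\smallskip
\emph{Returning to paths.} A pair that has chosen a short path keeps it. The
other chosen vectors add up to $2q$ flows, one into and one out of each hub,
and now all supplies and demands are integral. Independently, replace each of
these flows by a random integral flow that has the same expectation and
differs from it by at most $1$ on every edge. By Hoeffding's inequality and a
union bound, in some outcome the total change on every edge is
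$O(\sqrt{q\log m})$, which is within the claimed bound. Decompose the
integral flows into paths. A pair with hub $a$ receives a shortest
$o_i$--$a$ path and a shortest $a$--$t_i$ path. As $a$ lies on a shortest
$o_i$--$t_i$ path, their concatenation is a shortest $o_i$--$t_i$ walk. It is
a simple path because the lengths are positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:netupper}]
For $j\in\mathbb N$, apply the first part of Lemma~\ref{lem:fix} with
\[
 g_i(P,y)=\sum_{r\in P}\bigl(\ell_r(y_r)+1/j\bigr)
 \qquad\text{or}\qquad
 g_i(P,y)=\sum_{r\in P}\bigl(1+e_r(y_r)\bigr)^j
\]
for latency and bandwidth players, respectively. The fixed point $y^j$ is the
sum of two flows, and each of them uses only shortest paths for its own
positive edge lengths. Let $D$ be the error bound of Lemma~\ref{lem:flow}.
Rounding the two flows separately gives a state $S^j$ with
$\|y^j-n(S^j)\|_\infty\le2D$ in which every player minimizes
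$g_i(\cdot,y^j)$.

Along a subsequence, $S^j$ is a fixed state $S$ and $y^j$ converges to some
$y$. For a latency player, $g_i(P,y^j)$ tends to $\bar c_i(P,y)$. For a
bandwidth player, $g_i(P,y^j)^{1/j}$ tends to $1+\bar c_i(P,y)$. So each
$S_i$ minimizes $\bar c_i(\cdot,y)$, and Lemma~\ref{lem:fix} gives
$\sigma(\Gamma)\le2D$.
\end{proof}

The exponent $1/4$ is the best possible.

\begin{theorem}\label{thm:netlower}
For all sufficiently large $m$, there is a network game $\Gamma$ with pure
preferences, linear cost functions and at most $m$ edges such that
$\sigma(\Gamma)=\Omega(m^{1/4}/\log^{3/2}m)$.
\end{theorem}

\begin{proof}
We start with a deterministic variant of the path system in~\cite{BDG,BH}.
Let $L$ be a large power of two. The vertices are $(t,i)$ with $0\le t\le L$
and $i\in\mathbb Z_L$. For $t<L$, layer $t$ has edges of latency $0$ from
$(t,i)$ to $(t+1,i)$, and \emph{rising} edges of latency $1+\mathrm{rev}(t)$
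from $(t,i)$ to $(t+1,i+1)$. Here $\mathrm{rev}$ reverses the $\log_2L$ bits
of $t$. For $0\le q<L$, the shortest path $P_{i,q}$ from $(0,i)$ to $(L,i+q)$
is unique. It rises exactly in the layers with $\mathrm{rev}(t)<q$. Let $A$
be the $2L^2\times L^2$ incidence matrix of the edges and these paths.

Paths with the same $q$ are edge-disjoint. Let $q'=q+\Delta$ with $\Delta>0$.
The difference in height between $P_{i',q'}$ and $P_{i,q}$ grows by one in
each layer with $\mathrm{rev}(t)\in[q,q')$ and is constant otherwise. Since
$\Delta<L$, all common edges of the two paths lie in a single run of
consecutive layers that contains no such layer. The interval $[q,q')$
contains an aligned dyadic block of some size $2^s>\Delta/4$, and the
preimage of this block under $\mathrm{rev}$ is a residue class modulo
$L/2^s$. So the two paths share at most $4L/\Delta$ edges. Moreover, a fixed
path shares at most $L$ edges in total with the paths of a given second
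index. The singular values $\mu_j$ of $A$ therefore satisfy
\begin{align*}
 \sum_j\mu_j^2&=L^3,\\
 \sum_j\mu_j^4&=\sum_{P,P'}|P\cap P'|^2
 \le L^2\Bigl(L^2+2\sum_{\Delta=1}^{L-1}\frac{4L^2}{\Delta}\Bigr)
 =O(L^4\log L).
\end{align*}
By H\"older's inequality,
$\sum_j\mu_j\ge(\sum_j\mu_j^2)^{3/2}(\sum_j\mu_j^4)^{-1/2}
=\Omega(L^{5/2}/\sqrt{\log L})$. For an optimal factorization $A=BC$ we have
$\sum_j\mu_j\le\|B\|_F\|C\|_F\le\sqrt2L^2\gamma_2(A)$. Hence
$\gamma_2(A)=\Omega(\sqrt{L/\log L})$. By~\eqref{eq:gamma}, the columns of
some set $J$ of paths have discrepancy $D=\Omega(\sqrt L/\log^{3/2}L)$.

The template consists of two disjoint copies of the graph, with $e^0=0$. For
each $P\in J$ there is a base player with a new source and a new sink. They
are joined by edges of cost $0$ to the respective ends of both copies of $P$.
Her optimal paths are the two routes through these copies. Let $y$ be the
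load obtained if everyone mixes them uniformly. This template is an acyclic
network with $O(L^2)$ edges, and as in the proof of Theorem~\ref{thm:lower}
it has excess $D/2$. For large $L$, the game $\Gamma_{\rm pure}$ is defined
for $k=D/10$.

It remains to realize $\Gamma_{\rm pure}$ as a network game. Replace each
edge $r=(u,w)$ of the template by a path
\[
 u\longrightarrow u_r\xrightarrow{\ s_r\ }v_r\xrightarrow{\ a_r\ }v'_r
 \xrightarrow{\ p_r\ }w_r\longrightarrow w .
\]
The observers and fillers of $r$ get a new source $o_r$ and a new sink $t_r$.
Add the edges $(o_r,u_r)$, $(o_r,v'_r)$, $g_r=(v_r,t_r)$, $b_r=(w_r,t_r)$ and
$f_r=(o_r,t_r)$. Let $U>M+n_0+2k+1$. We set the bottleneck costs of $a_r$ and
$f_r$ and the latency of $b_r$ to $U$. All other costs are as in
$\Gamma_{\rm pure}$, or $0$ on new edges.

The paths of the base players and their costs are those of
$\Gamma_{\rm pure}$. Since the template is acyclic, there are exactly four
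$o_r$--$t_r$ paths. They use $\{s_r,g_r\}$, $\{p_r,b_r\}$, $\{f_r\}$ and
$\{s_r,a_r,p_r,b_r\}$. For an observer the last two are strictly dominated,
and for a filler the two that contain $b_r$ are. The remaining paths cost the
same as in $\Gamma_{\rm pure}$. By Lemma~\ref{lem:transfer}, the radius is at
least $k$. The network has $O(L^2)$ edges, so we can take
$L=\Theta(\sqrt m)$.
\end{proof}

Lemma~\ref{lem:flow} uses the fact that pieces of optimal paths can be
exchanged. For a player who combines both objectives this fails, since the
best way to continue depends on the bottleneck that she has already accepted.
We show that the bound of Theorem~\ref{thm:upper} is then almost tight, even
with a single source.

\begin{theorem}\label{thm:netmixed}
For every $\alpha\in(0,1)$ and all sufficiently large $m$, there is a
single-source network game $\Gamma$ with $\alpha$-uniform players, linear
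cost functions and at most $m$ edges such that
$\sigma(\Gamma)=\Omega(\sqrt{m/\log m})$.
\end{theorem}

\begin{proof}
Let $T=2^q$, and let $\nu(a)$ be the exponent of the largest power of two
that divides $a$. Define
\[
 X=\bigl\{(a,j)\in\{1,\dots,T-1\}^2:\nu(a)+\nu(j)=q-1\bigr\}.
\]
Exactly $2^{q-1-i}$ numbers in $\{1,\dots,T-1\}$ have $\nu=i$. So $|X|=qT/2$,
and each of these numbers occurs as a first coordinate in $X$. For
$0\le a,j<T$ put
\[
 W_{aj}=(-1)^{|\{(a',j')\in X\,:\,a'\le a,\ j'\le j\}|}.
\]
We claim that $W$ is a Hadamard matrix. Let $\xi_0,\dots,\xi_{q-1}$ be the
unit vectors of $\mathbb F_2^q$. The vectors
$G(a)=\sum_{a'=1}^{a}\xi_{\nu(a')}$ form the reflected Gray code, so they run
through $\mathbb F_2^q$ exactly once. So do the vectors
$G'(j)=\sum_{j'=1}^{j}\xi_{q-1-\nu(j')}$. By bilinearity,
$W_{aj}=(-1)^{\langle G(a),G'(j)\rangle}$, and hence $WW^{\top}=TI$.

\smallskip
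\emph{The template.} We build a network with two lanes, labelled $+1$ and
$-1$. A source $o$ has an edge to the start of each lane, and the end of each
lane has an edge to a sink $t$. For $j=0,\dots,T-1$ in turn, the lanes pass
through one \emph{switch} for each pair $(a,j)\in X$ and then through
\emph{checkpoint} $j$. A checkpoint consists of one edge in each lane. The
switch $(a,j)$ consists of four edges. Two stay in their lane and have
$(\ell^0,e^0)=(1,0)$. The other two change the lane and have
$(\ell^0,e^0)=(0,\tau_a)$, where $\tau_a$ is the number of pairs in $X$ with
first coordinate at most $a$. All edges outside the switches have cost $0$.

Consider an $o$--$t$ path. Let $a$ be the largest first coordinate of a
switch at which it changes lanes, with $a=0$ if there is none. Its bottleneck
cost is $\tau_a$ and it changes lanes at most $\tau_a$ times. Its cost $c^0$
is thus at least $(|X|-\tau_a)+\tau_a=|X|$, with equality if and only if it
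changes lanes at every switch with first coordinate at most $a$. So there are
exactly $2T$ optimal paths, one for each $a$ and each initial lane
$\varepsilon\in\{\pm1\}$. The path $(a,\varepsilon)$ passes checkpoint $j$ in
lane $\varepsilon W_{aj}$.

There are $T$ base players, all travelling from $o$ to $t$. Suppose that they
use optimal paths, and let $z_a$ be the number of players on $(a,+1)$ minus
the number on $(a,-1)$. The two edges of checkpoint $j$ then have the loads
$(T\pm(W^\top z)_j)/2$. Let $y$ be the load obtained if every player puts
weight $3/(4T)$ on each path $(a,+1)$ and $1/(4T)$ on each path $(a,-1)$. It
corresponds to $z^*=(1/2,\dots,1/2)$. For integral $z$,
\[
 \|W^\top(z-z^*)\|_2^2=T\,\|z-z^*\|_2^2\ge T^2/4 .
\]
So some coordinate of $W^\top(z-z^*)$ has absolute value at least
$\sqrt T/2$, and the template has excess $\sqrt T/4$. Form $\Gamma_{\rm mix}$
with $k=\sqrt T/10$.

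\smallskip
\emph{The network game.} Replace each edge $r=(u,w)$ of the template by a
path
\[
 u\longrightarrow u_r\xrightarrow{\ s_r\ }v_r\xrightarrow{\ p_r\ }w_r
 \longrightarrow w ,
\]
and call its first and last edge \emph{connectors}. The observers of $r$
travel from $o$ to a new sink $t_r$. Add the edge $b_r=(v_r,t_r)$, an edge
$(w_r,t_r)$ of cost $0$, and a \emph{shortcut} $(o,u_r)$. Let $n$ be the
total number of players, and let $U>0$ be the sum of all cost functions of
$\Gamma_{\rm mix}$ at the argument $n+k$. Shortcuts have latency $2U$ and
bottleneck cost $0$. The connectors of $r$ have latency $0$ and bottleneck
cost $4U+He^0_r+2KM$.

Let $\|\delta\|_\infty\le k$. An observer pays at least $4U$ on any path with
a connector. She has exactly two other paths. They start with the shortcut to
$u_r$, correspond to her two strategies in $\Gamma_{\rm mix}$, and cost at
most $3U$. Every path of a base player contains a connector. She pays at
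least $6U$ if she uses a shortcut and at most $5U$ otherwise. Hence in a PNE
everyone uses a path that corresponds to a strategy of $\Gamma_{\rm mix}$. On
these paths, the costs exceed those in $\Gamma_{\rm mix}$ by exactly $2U$ for
observers and by exactly $4U$ for base players. By Lemma~\ref{lem:transfer},
there is no PNE.

As before, rescaling the costs makes the players $\alpha$-uniform. The
network has $O(T\log T)$ edges, so we can take $T=\Theta(m/\log m)$.
\end{proof}

\section{Conclusions}

Every congestion game with mixed objectives and continuous non-decreasing
costs has an exact pure Nash equilibrium after a capacity adjustment that
does not grow with the number of players. In the worst case, the size of this
adjustment is a discrepancy. In matroids and networks it depends strongly on
whether individual players combine the two objectives. Logarithmic gaps
remain for networks. Our upper bounds start from a fixed point, and we make
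no claim that the adjustment can be found in polynomial time. It would be
interesting to know for which classes of games this is possible.

\end{document}
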